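# The Visible Rank: Bayesian Model Selection in Sparse Poisson PARAFAC at the Exponential Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**—The marginal likelihood is a standard criterion for choosing the rank of a PARAFAC model, but it is unclear which rank it supports when a large count tensor has only a few counts per slice. We answer this question at the exponential scale for cubic Poisson tensors with i.i.d. compactly supported latent rows and strictly positive rates. At every sampling level, each such model has a *visible model*, obtained by averaging out part of its latent variables. If two models have isomorphic visible models, their data can be coupled to differ in $o(n)$ counts and their log Bayes factor is $o(n)$, where $n$ is the side length. Otherwise the true model wins by a factor exponential in $n$. Hence the smallest rank that is not exponentially rejected is the rank of the visible model. For non-degenerate i.i.d. factor entries, it jumps from one to the true rank at a single threshold. The same theorem determines when two sparse stochastic block models with positive connectivities generate the same graph up to $o(n)$ edges.

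**Index Terms**—Tensor factorization, PARAFAC, Bayesian model selection, stochastic block model, belief propagation.

## I. INTRODUCTION

PARAFAC represents a three-way array as a sum of $R$ rank-one terms,
$$x_{ijk}\approx\sum_{r=1}^R a_{ir}b_{jr}c_{kr}. \tag{1}$$
Nguyen, Şimşekli, Richard and Cemgil [1] choose $R$ by estimating the marginal likelihood of a Poisson version of (1) with thermodynamic integration. On a large tensor of social network events, they obtain the ranks 1, 9 and 33 under three different priors. This raises a question that comes before computation. If the marginal likelihood is exact and the prior is allowed to adapt, which ranks do sparse data rule out?

Earlier theory covers other situations. One line of work studies model order with abundant data, either repeated observations of a fixed tensor [2] or networks of diverging degree [3], [4]. A second line treats bounded degree and decides when a model differs from a *structureless* one [5]–[7]; the three-community recovery threshold was settled recently [8]. Rank selection compares two *structured* models, one of which is misspecified. For graphs, Bollobás and Riordan [9] asked when two different kernels produce essentially the same sparse random graph. We know of no general answer, even for block models.

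In this study, we classify bounded positive multilinear Poisson models up to $o(n)$ changes in the data, and show that the same classification decides whether the Bayes factor is exponential. It holds at every sampling level, including phase transitions, and needs no symmetry or convexity assumption. We then deduce which rank is selected. We do not analyze Bayes factors of size $e^{o(n)}$, and we give no efficient algorithm. The exponential prior of [1] is covered only after truncation to a compact subinterval of $(0,\infty)$.

## II. PRELIMINARIES

### A. Probabilistic formulation

A *model* of order $d\ge2$ is a pair $P=(p,W)$. Here $p$ is a compactly supported law on $\mathbb R^q$, and $W$ is a $d$-linear form that is strictly positive on $(\operatorname{supp}p)^d$. At *exposure* $t>0$, it generates
$$\theta_1,\dots,\theta_n\overset{\text{iid}}\sim p,\qquad X_e\mid\theta\sim\mathcal{PO}\big(tn^{1-d}W(\theta_e)\big),\quad e\in[n]^d, \tag{2}$$
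independently over $e$, where $\theta_e=(\theta_{e_1},\dots,\theta_{e_d})$. The probability $P_{n,t}(X)$ is the marginal likelihood.

A *rank-$R$ PARAFAC model* has $d=3$ and $\theta=(a,b,c)$, where $a,b,c$ are independent and compactly supported in $(0,\infty)^R$, and $W(\theta_i,\theta_j,\theta_k)$ is the sum in (1).

Models $(p,W)$ and $(\tilde p,\tilde W)$ are *isomorphic*, written $\cong$, if some coupling of $p$ and $\tilde p$ gives $W(\theta_1,\dots,\theta_d)=\tilde W(\tilde\theta_1,\dots,\tilde\theta_d)$ almost surely for independent pairs $(\theta_i,\tilde\theta_i)$. By continuity, isomorphic models generate the same data law. We compare general models through
$$\Delta_{n,t}(P,Q)=\frac1n\inf\mathbb E\|X-\tilde X\|_1,$$
where the infimum is over couplings of $P_{n,t}$ and $Q_{n,t}$.

### B. Belief propagation and reductions

Let $\mathcal K$ be the convex hull of $\operatorname{supp}p$. We identify linear functionals that agree on $\mathcal K$. For a law $\pi$ on $\mathcal K$, draw $m_1,\dots,m_d$ independently from $\pi$. Let $h_\pi$ be the sum over $j\in[d]$ of the laws of the functionals
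$$y=W(m_1,\dots,m_{j-1},\,\cdot\,,m_{j+1},\dots,m_d),$$
and put $\bar y=\int y\,dh_\pi$. Draw $\theta\sim p$, and observe a Poisson process $N$ with intensity $t\,y(\theta)h_\pi(dy)$. Its likelihood and the posterior mean are
$$Z(N)=\int e^{-t\bar y(\theta)}\prod_{y\in N}y(\theta)\,p(d\theta),\qquad m(N)=\mathbb E[\theta\mid N].$$
Let $T_t\pi$ be the law of $m(N)$. With $\Lambda(z)=z\log z$, define
$$\mathcal E(\pi)=\int\big(\Lambda(W)-W\big)\,d\pi^{\otimes d},\qquad B_t(\pi)=\mathbb E\log Z(N)-(d-1)t\,\mathcal E(\pi),$$
$$M(t)=\max\{B_t(\pi):T_t\pi=\pi\}. \tag{3}$$
The map $T_t$ and the Bethe functional $B_t$ are weakly continuous. We call a maximizer in (3) *optimal*. We call $t$ *regular* if $M$ is differentiable at $t$. As $M$ will turn out to be convex, all but countably many $t$ are regular.

For a fixed point $\pi$, put
$$U=\operatorname{span}\operatorname{supp}\pi,\qquad V=\operatorname{span}\operatorname{supp}h_\pi,\qquad \theta'=\mathbb E[\theta\mid y(\theta),\,y\in V]. \tag{4}$$
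The *reduction* of $P$ at $\pi$ is the model $P^\pi=(\operatorname{Law}\theta',W)$.

## III. CLASSIFICATION OF SPARSE MODELS

**Theorem 1.** *For every model $P$ as in Sec. II-A, there are thresholds $0=t_0<\dots<t_L<t_{L+1}=\infty$, with $L<q$, and pairwise non-isomorphic models $P_0,\dots,P_L$, with $P_L\cong P$, such that $P^\pi\cong P_l$ whenever $\pi$ is optimal at a regular exposure in $(t_l,t_{l+1})$. Define the visible model by $P^{[t]}=P_l$ for $t_l<t\le t_{l+1}$.*

*For every $t>0$, we have $\Delta_{n,t}(P,P^{[t]})\to0$. Moreover, let $Q$ be any model of the same order, and let $X\sim P_{n,t}$.*

*(a) If $P^{[t]}\cong Q^{[t]}$, then $\Delta_{n,t}(P,Q)\to0$ and*
$$\mathbb E\left|\log\frac{P_{n,t}(X)}{Q_{n,t}(X)}\right|=o(n).$$

*(b) Otherwise $\liminf_n\Delta_{n,t}(P,Q)>0$, and there is $c>0$ such that $Q_{n,t}(X)\le e^{-cn}P_{n,t}(X)$ with probability tending to one.*

Full proofs appear in the supplementary document below. The main difficulty is to couple $P$ with $P^{[t]}$. Conditioning on the retained variables $\theta'$ does not help, since revealing them might make the discarded ones detectable. We show instead that both data laws are close to one configuration model, whose edge types are quantized belief propagation messages. For the converse, we show that such types cost almost nothing to describe once the data are known. This forces equivalent models to make the same predictions on held-out counts.

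The proof borrows the cavity scheme [10], [7], pinning [11], [7], potentials ordered by channel degradation [12], endogeny of tree recursions [13], and entropy counts for colored configuration models [14]. The principle that equal local statistics and nearly maximal entropy give a close coupling goes back to Ornstein [15]. As a tool, we also prove that (3) is the limiting free energy. That formula was predicted in [16]; see [7], [17] for special cases and [18] for a critical point representation.

**Remark.** Take $d=2$, let $\theta$ be a community indicator, and let $W$ be symmetric. After forgetting orientations, (2) is within $O(1)$ expected edge changes of the block model with edge probabilities $2tW/n$. Reductions merge communities. Theorem 1 therefore answers the question of [9] for block models with finitely many communities and positive connectivities.

## IV. RANK SELECTION IN PARAFAC

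For a PARAFAC model $P$, let the *visible rank* $R^*(t)$ be the least $R$ such that $P^{[t]}$ is isomorphic to a rank-$R$ PARAFAC model.

To let the prior adapt, let $\mathcal Q_R$ be the weakly compact set of rank-$R$ PARAFAC models with factor entries in $[\beta,1/\beta]$. Fix a hyperprior $\Pi_R$ of full support on $\mathcal Q_R$, and set
$$p(X\mid R)=\int Q_{n,t}(X)\,\Pi_R(dQ).$$

**Theorem 2.** *Let $P$ be a PARAFAC model as in Sec. II-A, and let $X\sim P_{n,t}$. The visible rank is finite and nondecreasing in $t$. Fix $R_{\max}\ge R^*(t)$ and a sufficiently small $\beta>0$. Then, for some $c>0$,*
$$\frac1n\log\frac{p(X\mid R)}{P_{n,t}(X)}\ \begin{cases}\le-c\ \text{ with probability tending to one},&R<R^*(t),\\ \to0\ \text{ in probability},&R^*(t)\le R\le R_{\max}.\end{cases}$$
*In particular, for every sufficiently small $\varepsilon>0$, the least rank whose log marginal likelihood is within $\varepsilon n$ of the maximum equals $R^*(t)$ with probability tending to one.*

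The next result applies to the truncated form of the generative model in [1].

**Corollary 1.** *Let $P$ be a rank-$R_0$ PARAFAC model, $R_0\ge2$, in which each factor matrix has i.i.d. non-constant entries. There is $t_c\in(0,\infty)$ such that $R^*(t)=1$ for $t\le t_c$ and $R^*(t)=R_0$ for $t>t_c$.*

## V. CONCLUSION

For bounded positive sparse Poisson models, the marginal likelihood identifies exactly the visible model at the exponential scale. The rank it requires is the rank of that model, which changes at finitely many exposures. Finer comparisons between models with the same visible model remain open.

---

# SUPPLEMENTARY DOCUMENT

Fix $\kappa>0$ with $\kappa\le W\le1/\kappa$ on $\mathcal K^d$. Unless stated otherwise, constants $C$ depend only on the models and on an upper bound for the exposure. The letter $H$ denotes Shannon entropy.

We view $X$ as a hypergraph on $[n]$, in which each count is an edge with $d$ ordered slots. A slot of an edge is a *half-edge*.

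We use two standard facts [19]. The Mecke formula states that $\mathbb E\sum_{z\in N}f(z,N-z)=\int\mathbb Ef(z,N)\,\lambda(dz)$ for $f\ge0$ and a Poisson process $N$ with intensity $\lambda$. Also, the law of a Poisson process with a random intensity measure determines the law of that measure.

## S1. Basic estimates

Write
$$P_{n,t}(X)=Z_{n,t}(X)\prod_e\frac{(tn^{1-d})^{X_e}}{X_e!},\qquad Z_{n,t}(X)=\mathbb E_\theta\prod_e e^{-tn^{1-d}W(\theta_e)}W(\theta_e)^{X_e}, \tag{S1}$$
and put $F_n(t)=n^{-1}\mathbb E\log Z_{n,t}(X)$. Differentiation gives the thermodynamic identity
$$F_n'(t)=n^{-d}\sum_e\mathbb E\big[\Lambda(\hat W_e)-\hat W_e\big],\qquad \hat W_e=\mathbb E[W(\theta_e)\mid X]. \tag{S2}$$
Thus $F_n$ is uniformly Lipschitz. It is convex by Jensen's inequality, since thinning lowers the exposure.

**Lemma 1.**

1. *For $s\le t$, $\Delta_{n,s}\le\Delta_{n,t}\le\Delta_{n,s}+C(t-s)$.*
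2. *Both $n^{-1}\mathrm{KL}(P_{n,t}\|Q_{n,t})$ and $|F_n^P(t)-F_n^Q(t)|$ are at most $C\Delta_{n,t}(P,Q)$.*
3. *If $f$ is 1-Lipschitz for $\|\cdot\|_1$ and $a>0$, then $P_{n,t}(|f-\mathbb Ef|>an)\le C'e^{-c'n}$, with positive constants depending only on $a,t,d,\kappa$.*

*Proof.* For (1), thin the two arrays with common coins, or add counts to them.

For (2), one count changes $\log Z_{n,t}$ by at most $\log(1/\kappa)$. The sum of the two relative entropies is $(\mathbb E_P-\mathbb E_Q)\log(Z^P/Z^Q)\le Cn\Delta$. Also $nF_n^P\ge\mathbb E_P\log Z^Q\ge nF_n^Q-Cn\Delta$, and symmetrically.

For (3), generate $X$ by thinning a $\mathcal{PO}(tn/\kappa)$ number of independent uniform proposals. That number concentrates exponentially. Given it and $\theta$, the bounded differences inequality applies to $f$. It also applies to $\mathbb E[f\mid\theta]$, because changing one $\theta_v$ changes the intensities by at most $dt/\kappa$ in total. ∎

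**Lemma 2.** *Fixed points of $T_t$ exist, and $\limsup_nF_n(t)\le M(t)$.*

*Proof.* Put $\omega_n=tn^{1-d}$. Let $G_J(n,\omega)$ be the expected value of $\log Z$ for $n$ vertices and cell rates $\omega W(\theta_e)$, when $\theta_1,\dots,\theta_J$ are revealed and not integrated out. Then $G_J-G_0$ is the mutual information between $X$ and the revealed vectors. For $\omega\le\omega_n$ it is at most $CJ$.

Call $(n,\omega_{n+1},J)$ the base system. Let $\mathcal F_J$ denote its observations, and put $m_v=\mathbb E[\theta_v\mid\mathcal F_J]$. For bounded $f$, the squared increments of the martingale $J\mapsto\mathbb E[f\mid\mathcal F_J]$ have total expectation at most $\|f\|_\infty^2$. They control the conditional covariance of $f$ with $\theta_{J+1}$. Take $f$ to be a monomial in the last few vectors. By exchangeability and induction on $k$, for distinct unrevealed vertices,
$$\mathbb E\big|\mathbb E[\theta_{v_1}\otimes\dots\otimes\theta_{v_k}\mid\mathcal F_J]-m_{v_1}\otimes\dots\otimes m_{v_k}\big| \tag{S3}$$
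is $O_k(J_0^{-1/2})$ on average over $J<J_0$.

For large $n'$, take $J_0=\lfloor (n')^{1/4}\rfloor$. The increments
$$\delta_{n,J}=G_J(n+1,\omega_{n+1})-G_J(n,\omega_n)$$
are bounded, and their sum over $\sqrt{n'}\le n<n'$ is $n'F_{n'}(t)+o(n')$. Hence there is a sequence of pairs $(n,J)$, with $J=o(n)$, along which (S3) vanishes for each $k$ and $\liminf\delta_{n,J}\ge\limsup F_{n'}(t)$. Along a subsequence, the empirical law $\hat\pi$ of the $m_v$ converges in distribution to a random law $\pi$. Its mean is $\mathbb E\theta$.

Enlarge the base system in one of three ways: add one vertex, add two vertices, or raise the rate to $\omega_n$. Compare the new edges, given $\mathcal F_J$, with a Poisson process of bounded total rate and uniform old endpoints. Their density is proportional to the ratio of the new $Z$ to the old one. This ratio is the posterior average of
$$e^{-\text{added rate}}\prod_{e\text{ new}}W(\theta_e).$$
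With $k$ new edges, it lies between $C^{-k-1}$ and $C^{k+1}$. By the law of large numbers and (S3), we may replace the added rate by its limit and each old $\theta_v$ by $m_v$. The error is $o(1)$ in probability, and the stated bounds justify taking expectations.

Adding one vertex therefore changes $G_J$ by $\mathbb E\log Z(N)+o(1)$, where $N$ is built from $\hat\pi$. Since $\omega_n-\omega_{n+1}\sim(d-1)tn^{-d}$, raising the rate changes it by $(d-1)t\,\mathbb E\mathcal E(\hat\pi)+o(1)$. Thus $\delta_{n,J}\to\mathbb EB_t(\pi)$.

Now add two vertices, and make the same replacements in the posterior means. Given $\mathcal F_J$, the two new means are asymptotically independent with law $T_t\hat\pi$. The mean of a uniformly chosen old vertex changes by $o(1)$, so the new empirical law $\hat\pi'$ is close to $\hat\pi$. For continuous $\varphi$, exchangeability gives
$$\mathbb E\big(\hat\pi'\varphi-(T_t\hat\pi')\varphi\big)^2=\mathbb E\prod_{v=n+1}^{n+2}\big(\varphi(m_v)-(T_t\hat\pi')\varphi\big)+o(1)\to0.$$
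So $\pi$ is almost surely a fixed point. The fixed points form a compact set, and $\mathbb EB_t(\pi)\le M(t)$. ∎

## S2. Monotone families of fixed points

Write $\rho\preceq\rho'$ if $\int\varphi\,d\rho\le\int\varphi\,d\rho'$ for every continuous convex $\varphi$. By Strassen's theorem, this means that some coupling satisfies $m=\mathbb E[m'\mid m]$.

Under that coupling, replace the vectors $m'_i$ defining each point of the observation $N$ for $\rho'$ by the corresponding $m_i$. By multilinearity, the result is the observation for $\rho$. Thinning lowers the exposure. Therefore $T_s\rho$ is nondecreasing in $s$ and in $\rho$. The same comparison applies to unions of independent observations.

**Lemma 3.** *Let $T_t\pi=\pi$. For each $s>0$, the limit $\pi_s=\lim_kT_s^k\pi$ exists and is a fixed point of $T_s$. It is nondecreasing in $s$, and $B_s(\pi_s)\ge B_s(\pi)$. Moreover, $\partial_sB_s(\pi)|_{s=t}=\mathcal E(\pi)$.*

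*Proof.* The iterates increase if $s\ge t$ and decrease if $s\le t$. Compactness and continuity give the limit, the fixed point property, and monotonicity in $s$.

We have
$$\mathbb E\log Z(N)=\sum_{k\ge0}\frac{s^k}{k!}\int\Lambda\big(Z(y_1,\dots,y_k)\big)\,dh_\rho^{\otimes k},\qquad Z(N+y)=Z(N)\,y(m(N)).$$
Differentiating in $s$ gives $\int\mathbb E[\Lambda(y(m(N)))-y(m(N))]\,h_\rho(dy)$. At a fixed point this equals $d\,\mathcal E(\rho)$, which proves the last claim.

Suppose that $\rho\preceq\rho'=T_s\rho$, and put $\rho_a=(1-a)\rho+a\rho'$. The functional $\bar y$ is constant along this segment, and the same series gives
$$\frac{d}{da}B_s(\rho_a)=s\int\psi_a(y)\,\partial_ah_{\rho_a}(dy),\qquad \psi_a(y)=\int\Lambda(y(m))\,(T_s\rho_a-\rho_a)(dm). \tag{S4}$$
The second derivative of $\psi_a$ in direction $z$ is
$$\int\frac{z(m)^2}{y(m)}\,(T_s\rho_a-\rho_a)(dm).$$
It is nonnegative, since the integrand is convex in $m$ and $T_s\rho_a\succeq\rho'\succeq\rho_a$. Each term of $\partial_ah_{\rho_a}$ integrates one argument of $W$ against $\rho'-\rho$, and $y$ is linear in that argument. Hence (S4) is nonnegative.

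If $\rho\succeq T_s\rho$, both signs reverse, and (S4) is again nonnegative. So $B_s$ does not decrease along the iterates. ∎

**Lemma 4.** *Let $T_t\pi=\pi$, with $t>0$, and use the notation (4). Then $\theta'\in U$ almost surely. Every fixed point of $P^\pi$ is a fixed point of $P$ with the same Bethe value. The family $\pi_s$ is common to both models, and for $s\ge t$ its support spans $U$.*

*Proof.* If a functional $z$ vanishes on $U$, then $z(m(N))=0$ almost surely. By continuity and multilinearity,
$$\mathbb E\Big[z(\theta)e^{-t\bar y(\theta)}\prod_{i=1}^ky_i(\theta)\Big]=0\qquad(k\ge0,\ y_i\in V).$$
Since $\bar y\in V$ and polynomials are dense, $z(\theta')=0$. Thus $\theta'\in U$.

Inserting $d-1$ vectors of $U$ into $W$ gives an element $y\in V$, and $y(\theta)=y(\theta')$. For input laws supported in $\mathcal K\cap U$, the law of $N$ and the functions $Z(N)$ and $m(N)$ are therefore the same in both models. Also, $m(N)$ lies in the convex hull of the support of $\theta'$. This proves the claims about fixed points and shows that $\operatorname{supp}\pi_s\subset U$. For $s\ge t$, the support spans $U$ because $\pi\preceq\pi_s$. ∎

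## S3. Finite colors that almost obey a recursion

The *marked tree* at exposure $s$ has a root $o$ with $\theta_o\sim p$. For each slot $j$, every vertex $u$ receives a Poisson process of child edges in which it occupies slot $j$. The vectors of the $d-1$ new vertices have intensity
$$sW(\theta_1,\dots,\theta_u,\dots,\theta_d)\prod_{i\ne j}p(d\theta_i).$$

Consider any observation of a subtree. Let $\nu$ be its law, and $m$ the posterior mean of its root vector, when that vector has law $p$. By multilinearity, given $\theta_u$, the child edges in slot $j$, marked with these observations, are Poisson with intensity
$$sW(m_1,\dots,\theta_u,\dots,m_d)\,\nu^{\otimes(d-1)}. \tag{S5}$$

A *color* $c$ is a finite-valued measurable function of the marked tree. We discard values of probability zero, put $m_c=\mathbb E[\theta_o\mid c]$, and let $\pi^c$ be the law of $m_c$. Deleting an edge leaves $d$ rooted trees, whose colors form the *type* $\tau=(c_1,\dots,c_d)$ of that edge.

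The *star* $D=(D_{j\tau})$ counts the edges of type $\tau$ that contain the root in slot $j$. Let $D^{\rm in}$ be the same count after the root's own color $c_j$ has been erased from each edge.

**Lemma 5.** *Let $T_t\pi=\pi$. For almost every $s>t$ and every $\varepsilon>0$, there is a color such that $H(c\mid D^{\rm in})\le\varepsilon$, all $m_c$ lie in $U$, and $\pi^c$ is within Wasserstein distance $\varepsilon$ of $\pi_s$. Such colors can be chosen for $P$ and for $P^\pi$ so that their stars have the same law.*

*Proof.* The function $s\mapsto\int|m|^2d\pi_s$ is nondecreasing. Fix $s>t$ where it has a finite derivative, and put $\rho=\pi_s$. Constants in this proof may depend on $\rho$.

Cut the tree at depth $\ell$. Give each vertex $u$ at that depth an independent observation $N_u$ with intensity $s\,y(\theta_u)h_\rho(dy)$. Compute messages $m_u=m(N_u)$ upward. For an internal vertex, $N_u$ lists the functionals obtained by inserting the children's messages into $W$.

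Let $\mathcal O_\ell$ consist of the shape, with its slots, and all these lists and messages. It does not include the vectors $\theta_u$. By (S5), $m_o=\mathbb E[\theta_o\mid\mathcal O_\ell]$. Since $\rho$ is a fixed point, the constructions are consistent in $\ell$ and define messages on the infinite tree.

*Step 1: influences decay.* For $u$ at depth $\ell$, define
$$\Gamma_uy=\operatorname{Cov}(\theta_o,y(\theta_u)\mid\mathcal O_\ell)\quad(y\in V),\qquad g_\ell=\mathbb E\sum_{|u|=\ell}\|\Gamma_u\|^2.$$
Conditioning on a deeper observation gives the same $\Gamma_u$. By Bayes' rule, inserting one more functional $y$ into $N_u$ changes $m_o$ by
$$\Gamma_uy\,\big/\,y\big(\mathbb E[\theta_u\mid\mathcal O_\ell]\big). \tag{S6}$$

Give every vertex of depth at most $\ell$ an extra independent observation with intensity $\delta\,y(\theta_u)h_\rho(dy)$. By (S5), monotonicity, and induction from the leaves, the new root mean $m_o'$ has law $\preceq\pi_{s+\delta}$. Hence, uniformly in $\ell$,
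$$\mathbb E|m_o'-m_o|^2\le\int|m|^2\,d(\pi_{s+\delta}-\pi_s)=O(\delta).$$
Restrict the left side to the event that exactly one extra point occurs, divide by $\delta$, and let $\delta\to0$. As $\operatorname{supp}h_\rho$ spans $V$, Fatou's lemma and (S6) give $g_0+\dots+g_\ell\le C$. Therefore $g_\ell\to0$.

Given the shape, with children randomly ordered, $m_o$ is a ratio $f=A/Z_*$ of functions multilinear in the depth-$\ell$ messages. The conditional law of these messages is proportional to $Z_*\prod_w\rho(dm_w)$. Let $J_w$ be the derivative of $f$ in $m_w$, restricted to $U$, and put
$$\chi_\ell=\mathbb E\sum_{|w|=\ell}\|J_w\|^2.$$
Suppose that $w$ belongs to a child edge $a$ of $u$. Differentiating (S6) gives $\|J_w\|\le C\|\Gamma_u\|$, with $\Gamma_u$ computed after deleting $a$. By the Mecke formula, $\chi_{\ell+1}\le Cg_\ell\to0$.

*Step 2: the marked tree determines the messages.* Given the marked tree to depth $\ell$, the messages at that depth are independent. Replacing $m_w$ by $m_w'$ changes $f$ by exactly
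$$(Z_*/Z_*')\,J_w(m_w'-m_w),$$
and $Z_*/Z_*'\le\kappa^{-2}$. The Efron–Stein inequality bounds the expected conditional variance of $m_o$ by $C\chi_\ell\to0$. Thus $m_o$ is a measurable function of the marked tree. Every other message is the same function of its own subtree.

*Step 3: quantization.* Partition $\mathbb R^q$ by a cubic grid of side $\eta$. Let $\bar m_w$ be the $\rho$-mean of the cell containing $m_w$, and put $\hat m=f((\bar m_w)_{|w|=\ell})$.

Let $S$ be the size of the tree to depth $\ell$. It has all exponential moments, and the first two derivatives of $f$ are bounded by $C^S$. Given the shape and the cells, the messages have density $1+O(\eta C^S)$ with respect to a product law under which the errors $m_w-\bar m_w$ are centered. Taylor expansion gives, uniformly in the position of the grid,
$$\mathbb E|m_o-\hat m|^2\le q\eta^2\chi_\ell+O_\ell(\eta^3). \tag{S7}$$

Let $I\in\mathbb Z^q$ be the difference between the cell indices of $m_o$ and $\hat m$. Given $a>0$, averaging over shifts yields a grid for which $m_o$ lies within $a\eta$ of a cell boundary with probability at most $2qa$. For that grid,
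$$\mathbb P(I\ne0)\le2qa+a^{-2}\big(q\chi_\ell+O_\ell(\eta)\big),\qquad \mathbb E|I|^2\le C\big(1+\chi_\ell+O_\ell(\eta)\big).$$
Choose $a$ small, then $\ell$ large, then $\eta$ small. This makes $\mathbb E|I|$, and hence $H(I)$, arbitrarily small.

Let $c$ be the isomorphism class of the depth-$\ell$ shape, decorated with the cell of every message. The children's colors determine $\hat m$ and all of $c$ except the root's cell. Hence $H(c\mid D^{\rm in})\le H(I)$. Also $m_c=\mathbb E[m_o\mid c]\in U$, and $|m_c-m_o|\le\eta\sqrt q$.

This $c$ has countably many values, and finite entropy because $\mathbb ES<\infty$. Keep its first $K$ values and merge the rest. By martingale convergence, the required bounds persist for large $K$.

Finally, (S5) and Lemma 4 show by induction that $\mathcal O_\ell$ has the same law under $P$ and $P^\pi$. Both $c$ and $D$ are functions of $\mathcal O_{\ell+1}$, and Step 2 applies to both models. The same construction therefore serves for both. ∎

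## S4. The data are close to a configuration model

For any finite set of edge types, define the star $D_v$ of a vertex of $X$ by counting its half-edges according to slot and type. The *rewired array* $X^\circ$ keeps all the stars. For each type, it joins the $d$ classes of half-edges into edges by a uniformly random matching.

For a random star $D$ with $\lambda_\tau=\mathbb ED_{j\tau}$ independent of $j$, write $D!=\prod D_{j\tau}!$ and
$$\Phi_s(D)=-H(D)+\mathbb E\log D!-(d-1)\sum_\tau\big(\Lambda(\lambda_\tau)-\lambda_\tau\big)-(\log s)\sum_\tau\lambda_\tau .$$

**Lemma 6.** *Let $X\sim P_{n,s}$ carry arbitrary random edge types from a fixed finite set. Suppose that the empirical law of its stars converges in probability to the law of $D$, and put $\xi_n=F_n(s)-\Phi_s(D)$. Then*
$$H(\text{types}\mid X)\le n\xi_n+o(n),$$
*and some coupling gives $\big(n^{-1}\mathbb E\|X-X^\circ\|_1\big)^2\le C\xi_n+o(1)$. The constant $C$ does not depend on the type set.*

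*Proof.* At each vertex, randomly number the half-edges within each class. The typed array then becomes a list $\mathbf D$ of stars and a matching $\mathfrak m$. Counting the numberings gives
$$H(\mathbf D,\mathfrak m)\ge H(X)+H(\text{types}\mid X)+\sum_v\mathbb E\log D_v!-\sum_e\mathbb E\log X_e!.$$
Let $E_\tau$ be the number of edges of type $\tau$. Let $\mathcal R\ge0$ be the expected relative entropy of $\mathfrak m$, given $\mathbf D$, from the uniform matching. Then
$$H(\mathbf D,\mathfrak m)=H(\mathbf D)+(d-1)\sum_\tau\mathbb E\log E_\tau!-\mathcal R.$$
By (S1),
$$H(X)=-nF_n(s)+\mathbb E\|X\|_1\log(n^{d-1}/s)+\sum_e\mathbb E\log X_e!.$$
Degrees have uniformly exponential tails. Subadditivity and concavity of entropy thus give $H(\mathbf D)\le nH(D)+o(n)$. Also $E_\tau/n\to\lambda_\tau$ in $L^2$. Stirling's formula cancels the $\log n$ terms and yields
$$H(\text{types}\mid X)+\mathcal R\le n\xi_n+o(n).$$

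A uniform matching consists of independent uniform permutations of total length $(d-1)\|X\|_1$. By Azuma's inequality, every function of them that is 1-Lipschitz for the Hamming distance is sub-Gaussian with variance proxy $\sigma^2=C\|X\|_1$. By [20], every law is then within transportation distance $\sqrt{2\sigma^2\,\mathrm{KL}}$ of the uniform one. Averaging over $\mathbf D$ gives $\mathbb E\|X-X^\circ\|_1\le C\sqrt{n\mathcal R}$. ∎

**Lemma 7.** *For every color $c$,*
$$\Phi_s(D)\ge B_s(\pi^c)-(sd/\kappa)\,H(c\mid D^{\rm in}).$$
*The edges of $X\sim P_{n,s}$ can be typed, as a function of $(\theta,X)$, so that the empirical law of $(\theta_v,D_v)$ converges in probability to the law of $(\theta_o,D)$.*

*Proof.* Let $\nu$ be the law of $c$. The Mecke formula gives
$$\lambda_\tau=sW(m_{c_1},\dots,m_{c_d})\prod_i\nu(c_i).$$
Put $\lambda=\sum_\tau\lambda_\tau$ and $b=\sum_\tau\lambda_\tau\sum_i\log\nu(c_i)$. By (S5), with $N$ built from $\pi^c$,
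$$-H(D^{\rm in})+\mathbb E\log D^{\rm in}!=\mathbb E\log Z(N)+d\lambda\log s+(d-1)b,$$
$$\sum_\tau\big(\Lambda(\lambda_\tau)-\lambda_\tau\big)=s\mathcal E(\pi^c)+\lambda\log s+b.$$
Randomly order the root's edges within each class of $D^{\rm in}$, and let $O$ list their erased colors. Given $D$, this list is uniform over $D^{\rm in}!/D!$ arrangements. Hence
$$H(D)-\mathbb E\log D!=H(D^{\rm in})-\mathbb E\log D^{\rm in}!+H(O\mid D^{\rm in}).$$
Together, these identities give $\Phi_s(D)=B_s(\pi^c)-H(O\mid D^{\rm in})$.

The erased color of an edge is the color of the tree with that edge deleted. Encode it using the conditional law of $c$ given the remaining part of $D^{\rm in}$. The total rate of root edges is at most $sd/\kappa$, so the Mecke formula gives $H(O\mid D^{\rm in})\le(sd/\kappa)H(c\mid D^{\rm in})$.

For the second claim, consider the marked neighborhoods of two uniform vertices, to a fixed depth. Their density at any pair of finite trees converges, by the law of large numbers, to that of two independent marked trees. Scheffé's lemma gives convergence in total variation. Thus empirical averages of bounded local functions converge in probability. Approximate $c$ in probability by functions of finite depth, and let that depth grow slowly with $n$. ∎

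**Proposition 1.** *For every $t>0$, $F_n(t)\to M(t)$. If $\pi$ is optimal at $t$, then $\Delta_{n,t}(P,P^\pi)\to0$. If $t$ is also regular, then $M'(t)=\mathcal E(\pi)$.*

*Proof.* Fix $\varepsilon>0$. By Lemmas 3, 5 and 7, there are $s\in(t,t+\varepsilon)$ and typings for $P$ and $P^\pi$ with a common limiting star $D$ such that
$$\Phi_s(D)\ge B_s(\pi_s)-\varepsilon\ge B_s(\pi)-\varepsilon\ge M(t)-2\varepsilon. \tag{S8}$$
Lemma 6 gives $\liminf F_n(s)\ge\Phi_s(D)$. With Lemma 2 and the Lipschitz bound, this proves $F_n(t)\to M(t)$.

By Lemmas 2 and 4, both models satisfy $\limsup F_n(s)\le M(t)+C\varepsilon$. By Lemma 6, each array is within expected distance $Cn\sqrt\varepsilon+o(n)$ of its rewiring.

After a relabeling of the vertices, the two lists of stars agree except at $o(n)$ vertices, which carry $o(n)$ half-edges. Remove one half-edge from each of the $d$ classes of a type, and rejoin their partners. This changes at most $d$ edges and leaves a uniform matching. With $o(n)$ such steps, both rewirings reduce to the same random matching.

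The relabeling is harmless: both data laws are exchangeable, so a further common uniform permutation restores the correct marginals. Thus $\limsup\Delta_{n,s}(P,P^\pi)\le C\sqrt\varepsilon$. Apply Lemma 1(1) and let $\varepsilon\to0$.

Finally, Lemma 3 gives $M(s)\ge B_s(\pi)$ for all $s$, with equality at $t$. At a regular $t$, the derivatives agree. ∎

## S5. Equivalent models have isomorphic reductions

**Lemma 8.** *Let $Y_0,Y_1$ be generated from the same $\theta$, conditionally independently, at exposures $s\ge0$ and $\delta$. Let $\zeta$ be a discrete random variable that determines an array $K$, bounded above and away from zero. Put*
$$\mathcal L(K)=\sum_e\big(Y_{1,e}\log K_e-\delta n^{1-d}K_e\big).$$
*Then $\mathbb E\mathcal L(K)\le n\big(F_n(s+\delta)-F_n(s)\big)+H(\zeta\mid Y_0)$.*

*Proof.* We have $H(Y_1\mid Y_0)\le H(\zeta\mid Y_0)+H(Y_1\mid\zeta)$. Bound the last term by the cross-entropy with independent Poisson variables of means $\delta n^{1-d}K_e$. Evaluate the left side by (S1). The factors $(\delta n^{1-d})^{Y_{1,e}}/Y_{1,e}!$ cancel. ∎

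**Proposition 2.** *Suppose that $\liminf_n\Delta_{n,t}(P,Q)=0$. Let $s\in(0,t)$ be regular for $P$, and let $\pi,\tilde\pi$ be optimal at $s$ for $P,Q$. Then $P^\pi\cong Q^{\tilde\pi}$. If $Q=P$, then $\pi$ and $\tilde\pi$ have the same space $V$.*

*Proof.* Tildes refer to $Q$. Work along a subsequence on which $\Delta_{n,t}\to0$. By Lemma 1 and Proposition 1, the two models have the same function $M$ on $(0,t]$. Hence $\mathcal E(\pi)=\tilde{\mathcal E}(\tilde\pi)=M'(s)$.

Put $\sigma=(t-s)/2$. Choose $\delta<\sigma/2$, then $s'\in(s,s+\delta)$ at which Lemma 5 holds for both fixed points, and then $\varepsilon>0$. Couple the arrays and attach their latent vectors. Using common coins, split the counts into layers $Y_0,Y_1,Y_2$ of exposures $s',\delta,\sigma$, discarding the rest. Each $Y_i$ differs from $\tilde Y_i$ in $o(n)$ counts in expectation.

*Step 1: the predictions agree.* Type $Y_0$ and $\tilde Y_0$ using Lemmas 5 and 7. Let $\mu_v\in U$ be the function $\mathbb E[\theta_o\mid D^{\rm in}]$ evaluated at the star of $v$. Its limiting law is $\rho=T_{s'}\pi^c$.

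Transfer the types of $\tilde Y_0$ to $Y_0$, typing unmatched edges arbitrarily. Define $\tilde\mu_v$ from this second typing of $Y_0$. The transfer affects only $o(n)$ stars, so Lemma 6 applies to both typings. As in (S8),
$$H(\mu,\tilde\mu\mid Y_0)\le n\alpha+o(n),$$
where $\alpha\to0$ as $\varepsilon\to0$ and then $s'\downarrow s$.

Put $K_e=W(\mu_e)$ and $\tilde K_e=\tilde W(\tilde\mu_e)$. Given $\theta$, the layer $Y_1$ is independent of $\mu$, and in the limiting law $\mathbb E[\theta\mid\mu]=\mu$. Therefore $n^{-1}\mathbb E\mathcal L(K)\to\delta\mathcal E(\rho)$. Undoing the $o(n)$ changes gives likewise $n^{-1}\mathbb E\mathcal L(\tilde K)\to\delta\tilde{\mathcal E}(\tilde\rho)$. Also,
$$\mathcal L\big(\sqrt{K\tilde K}\big)=\frac{\mathcal L(K)+\mathcal L(\tilde K)}2+\frac{\delta n^{1-d}}2\sum_e\Big(\sqrt{K_e}-\sqrt{\tilde K_e}\Big)^2.$$
Lemma 8 now gives
$$\limsup_n\,n^{-d}\sum_e\mathbb E\Big(\sqrt{K_e}-\sqrt{\tilde K_e}\Big)^2\le\frac{2\big(M(s'+\delta)-M(s')+\alpha\big)}\delta-\mathcal E(\rho)-\tilde{\mathcal E}(\tilde\rho). \tag{S9}$$
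As $\varepsilon\to0$, we have $\rho\to\pi_{s'}\succeq\pi$, and $\mathcal E(\pi_{s'})\ge\mathcal E(\pi)=M'(s)$. The same holds for $Q$. Let next $s'\downarrow s$, and then $\delta\downarrow0$. The upper limit of the right side of (S9) is at most zero.

*Step 2: a linear correspondence.* Mark each half-edge of $Y_2$ with the functional $y$ obtained by inserting the labels $\mu$ of the other endpoints into $W$. Define $\tilde y$ similarly. Given $\theta$, the layer $Y_2$ is independent of $\mu$. Hence the empirical law of $\theta_v$, together with the marks $y$ at $v$, converges to that of $\theta$ together with a Poisson process of intensity $\sigma y(\theta)h_\rho(dy)$. The corresponding statement holds for $Q$.

Put $\pi_+=\lim_{s'\downarrow s}\pi_{s'}$. By Lemma 4 and $\pi\preceq\pi_+$, its support spans $U$. Choose a diagonal sequence of parameters, sizes and realizations along which:

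- the mean squared difference in (S9) vanishes;
- the two limits just described hold with $\pi_+,\tilde\pi_+$ in place of $\rho,\tilde\rho$;
- the empirical law of $(\mu_v,\tilde\mu_v)$ converges to a coupling $\gamma$ of $\pi_+$ and $\tilde\pi_+$.

The space $\mathcal G=\operatorname{span}\operatorname{supp}\gamma$ projects onto $U$ and onto $\tilde U$. By continuity and multilinearity,
$$W(u_1,\dots,u_d)=\tilde W(\tilde u_1,\dots,\tilde u_d)\qquad\text{for }(u_i,\tilde u_i)\in\mathcal G. \tag{S10}$$

Let $\Theta$ be the span of the pairs $(y,\tilde y)$ obtained by inserting $d-1$ elements of $\mathcal G$ into the same slots of $W$ and $\tilde W$. It projects onto $V$ and onto $\tilde V$. By (S10), $y(u)=\tilde y(\tilde u)$ on $\Theta\times\mathcal G$.

If $(y,0)\in\Theta$, then $y$ vanishes on $U$. By Lemma 4, $y(\theta)=y(\theta')=0$, so $y=0$. The same holds with the models exchanged. Thus $\Theta$ is the graph of a linear isomorphism $\iota:V\to\tilde V$, and $\iota$ carries $h_{\pi_+}$ to $\tilde h_{\tilde\pi_+}$.

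*Step 3: the reduced priors agree.* All but $o(n)$ vertices have labels within $o(1)$ of $\operatorname{supp}\gamma$. We may also require the chosen realizations to have bounded mean squared degree. Then $\tilde y=\iota y+o(1)$ at all but $o(n)$ half-edges of $Y_2$.

It follows that $\iota$ maps the first limiting point process to the second, in law. Their random intensities therefore have the same law under $\iota$. Since $\operatorname{supp}h_{\pi_+}$ spans $V$, we can couple $\theta$ and $\tilde\theta$ so that
$$y(\theta)=(\iota y)(\tilde\theta)\qquad\text{for all }y\in V. \tag{S11}$$

Take $d$ independent such pairs, and choose $\tilde u_i$ with $(\theta_i',\tilde u_i)\in\mathcal G$. By (S11), every functional in $\tilde V$ vanishes on $\tilde u_i-\tilde\theta_i'$. All these vectors lie in $\tilde U$, so we may replace $\tilde u_i$ by $\tilde\theta_i'$ in (S10), one slot at a time. This gives $W(\theta_1',\dots,\theta_d')=\tilde W(\tilde\theta_1',\dots,\tilde\theta_d')$, the required isomorphism.

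If $Q=P$, use the identity coupling and keep $\theta_v$ in both empirical laws. Then (S11) holds with $\tilde\theta=\theta$. Hence $\iota$ is the identity and $V=\tilde V$. ∎

## S6. Proofs of the main results

**Proof of Theorem 1.** Let $\dim P\in\{1,\dots,q\}$ be the dimension of the span, in $L^2(p)$, of the functions obtained by fixing $d-1$ arguments of $W$ in $\operatorname{supp}p$. It is invariant under isomorphism. By Lemma 4, a reduction satisfies $\dim P^\pi=\dim V\le\dim P$. If equality holds, then $V$ contains all these functions. We may then replace $\theta$ by $\theta'$ in each slot of $W$, so $P^\pi\cong P$.

By Proposition 2 with $Q=P$, all optimal fixed points at a regular $s$ give the same reduction, which we denote by $P(s)$. Let $s_1<s_2$ be regular. Proposition 1 gives $\Delta_{n,s_2}(P,P(s_2))\to0$. By Proposition 2, $P(s_1)$ is then isomorphic to a reduction of $P(s_2)$.

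Thus $\dim P(s)$ is nondecreasing, and the isomorphism class of $P(s)$ changes only when this integer does. This gives the thresholds and the models $P_l$. Letting a regular $s$ increase to $t$, Proposition 1 and Lemma 1(1) give $\Delta_{n,t}(P,P^{[t]})\to0$.

To identify $P_L=(p_L,W)$, note that $M^P(t)=M^{P_L}(t)\le t\mathcal E(p_L)$ for $t>t_L$, by Lemma 1(2), (S2) and Jensen's inequality. Partition $\mathcal K$ into $k$ cells, and let $\rho$ be the law of the cell mean of $\theta$. Apply Lemma 8 with $s=0$ and with $\zeta$ listing the cells of the $\theta_v$. It gives $M^P(t)\ge t\mathcal E(\rho)-\log k$. Letting $t\to\infty$ and refining the partition yields $\mathcal E(p_L)\ge\mathcal E(p)$. But $W(\theta_1',\dots,\theta_d')$ is a conditional expectation of $W(\theta_1,\dots,\theta_d)$. Strict convexity of $\Lambda$ forces them to be equal, so $P_L\cong P$.

For (a), the triangle inequality gives $\Delta_{n,t}(P,Q)\to0$. Now use Lemma 1(2) and $\mathbb E_P|\log(P/Q)|\le\mathrm{KL}(P\|Q)+2$.

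For (b), suppose that $\liminf\Delta_{n,t}(P,Q)=0$. Proposition 2, at a common regular exposure just below $t$, gives $P^{[t]}\cong Q^{[t]}$, a contradiction. So $\Delta_{n,t}(P,Q)\ge4a$ for some $a>0$ and all large $n$.

By Kantorovich duality, there are 1-Lipschitz functions $f_n$ with $\mathbb E_Pf_n-\mathbb E_Qf_n\ge3an$. By Lemma 1(3), the events
$$A_n=\{f_n\ge\mathbb E_Pf_n-an\}$$
satisfy $P_{n,t}(A_n)\to1$ and $Q_{n,t}(A_n)\le C'e^{-2cn}$ for some $c>0$. Finally,
$$P_{n,t}\big(A_n\cap\{Q_{n,t}(X)>e^{-cn}P_{n,t}(X)\}\big)\le e^{cn}Q_{n,t}(A_n)\to0. \tag{S12}$$
This proves (b). ∎

**Proof of Theorem 2.** For a PARAFAC model, $V$ is a sum $V_a+V_b+V_c$ of spaces of functionals of $a$, $b$ and $c$ separately. The three blocks of $\theta'$ are therefore independent, and each stays in the convex hull of its original support. So a reduction of a rank-$R$ PARAFAC model is again a rank-$R$ PARAFAC model.

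By Theorem 1, $R^*(t)$ is thus the least rank of a PARAFAC model $Q$ with $\Delta_{n,t}(P,Q)\to0$. It is finite, and it is nondecreasing by Lemma 1(1). Coupling the rows shows that, on $\mathcal Q_R$, the distance $\Delta_{n,t}(Q,Q')$ is at most $C$ times the Wasserstein distance between the priors.

Let $R<R^*(t)$. Every $Q\in\mathcal Q_R$ falls under Theorem 1(b). By Lemma 1(3), its events $A_n$ have exponentially small probability uniformly over a neighborhood of $Q$. Cover $\mathcal Q_R$ by finitely many such neighborhoods, intersect the events, and apply (S12) to the mixture $p(\cdot\mid R)$.

Let $R^*(t)\le R\le R_{\max}$. Splitting components gives a rank-$R$ model isomorphic to $P^{[t]}$, which lies in $\mathcal Q_R$ when $\beta$ is small. For each $\varepsilon>0$, Lemma 1(2) gives $\mathrm{KL}(P_{n,t}\|Q_{n,t})\le\varepsilon n+o(n)$ uniformly on a neighborhood of this model. The neighborhood has positive $\Pi_R$-mass. Jensen's inequality therefore gives $\mathrm{KL}(P_{n,t}\|p(\cdot\mid R))=o(n)$, and the claim follows as in Theorem 1(a). ∎

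**Proof of Corollary 1.** Simultaneous permutations of the $R_0$ components preserve the model and permute its optimal fixed points. At a regular exposure, Proposition 2 shows that $V_a,V_b,V_c$ are permutation invariant. Each contains the all-ones vector $\mathbf 1$, since $\mathbb E\theta\in U$. Hence each is either $\mathbb R\mathbf 1$ or $\mathbb R^{R_0}$.

If $V_a=\mathbb R^{R_0}$, then $a'=a$, so the $a$-blocks of $U$ span $\mathbb R^{R_0}$. Inserting these vectors and $\mathbb E\theta$ into $W$ gives $V_b=V_c=\mathbb R^{R_0}$. The same holds for the other two blocks.

There are thus only two possible reductions. One is $P$ itself. Its least rank is $R_0$, because $\dim P=3R_0$ while every rank-$R$ model has dimension at most $3R$. In the other, each block is conditioned on its sum and becomes a multiple of $\mathbf 1$, which gives rank one.

If $d(d-1)t/\kappa<1$, the marked tree is almost surely finite. The fixed point is then unique and equals $\lim_kT_t^k\delta_{\mathbb E\theta}$. By induction, these iterates are supported on vectors whose three blocks are multiples of $\mathbf 1$. So the visible rank is one for small $t$. Since $P_L\cong P$, Theorem 1 leaves exactly one threshold, and it lies in $(0,\infty)$. ∎
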